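\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Derivation of Whittle's Index for the Mean Age of Incorrect Information of Symmetric Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Mean Age of Incorrect Information (MAoII) measures how long a monitor that cannot see a source should expect its estimate to have been wrong. Kriouile and Assaad gave Whittle's indices for this metric and for the Age of Information (AoI). In their model, packets are lost independently, and each source is a symmetric Markov chain that is at least as likely to stay in its state as to move to any given other one. We give a short, self-contained derivation for the same model. We solve the Bellman equation by one formula, valid for both metrics and for every transmission charge. A single telescoping identity verifies this formula and yields the threshold structure, indexability and the index together. No threshold has to be guessed, and no stationary distribution is computed. The derivation also corrects one coefficient of the MAoII index, whose printed expression holds only for a perfect channel or a memoryless source.
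\end{abstract}

\section{Introduction}
A monitor that follows many remote sources through a few wireless channels must decide in every slot which sources to poll. The Age of Information (AoI) \cite{kaul2012} charges it for the time since each stored sample was taken. The Age of Incorrect Information \cite{maatouk2019} charges it only for the duration of the current error. When the monitor does the scheduling, this duration is hidden from it. Kriouile and Assaad \cite{ka} therefore minimize its conditional mean, the MAoII, with the index heuristic of Whittle \cite{whittle}. Their main result \cite[Theorem 2]{ka} gives closed-form indices for both AoI and MAoII.

The proof in \cite{ka} has several stages. Value iteration shows that a threshold policy is optimal. The stationary distribution, mean penalty and transmission rate of every threshold policy are then computed. The costs of consecutive thresholds are equated, and the crossing points are shown to increase. Finally, an external result identifies these points with the indices. Indexability and the AoI case are referred to \cite{maatouk2020}; for the AoI index see also \cite{kadota}.

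The MAoII is a nondecreasing function of the age, so general results on age penalties offer another route. The closest work, and the simplest earlier route known to us, is that of Tripathi and Modiano \cite{tm}. The general index formula \eqref{eq:index} below is their Theorem~8. They posit a threshold, solve the Bellman equation on each side of it and check consistency, with a separate solution for the case where transmitting never pays. Tang \emph{et al.} \cite{tang} extend this method to random arrivals. Ni\~no-Mora \cite{nino} instead evaluates the marginal cost and work of threshold policies and applies a general theorem based on partial conservation laws. These works also cover faster-growing penalties than the two considered here.

Our starting point is an idea of Sun and Cyr \cite{suncyr}, from a queueing model: update once the penalty expected at delivery reaches the optimal average cost. Related rules appear in \cite[Theorem 1]{tm} and \cite{shisher}. We use this idea to write the whole value function in terms of the average cost, with no reference to a threshold. The contributions are the following:
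\begin{itemize}
\item We solve the Bellman equation by the single formula \eqref{eq:V}, and check it by the single identity \eqref{eq:key}. These cover the ages on both sides of the threshold, as well as the regime without transmissions. The index is a value of an explicit increasing function, so indexability needs no further argument. No result from the works above is used in the proofs.
\item We deduce both closed forms for the model of \cite{ka}. The AoI index is the one stated there. The MAoII index differs from the expression in the arXiv version of \cite{ka} in one coefficient. That expression is false in general, and we prove the corrected statement over the whole parameter range.
\end{itemize}

\section{System Model}\label{sec:model}
\subsection{Network description}
We use the model of \cite{ka}. There are $N_u$ users, and time is slotted. User $i$ observes a Markov chain $X_i(t)$ on $N_i\ge2$ states. The chain stays in place with probability $p_i$ and moves to each other state with probability $r_i$, where
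\begin{equation}\label{eq:param}
p_i+(N_i-1)r_i=1,\qquad p_i\ge r_i>0 .
\end{equation}
We write $d_i(t)=1$ if user $i$ is polled in slot $t$ (the active action), and $d_i(t)=0$ otherwise (the passive action). A polled user sends $X_i(t)$, which arrives at time $t+1$ with probability $\rho_i\in(0,1]$ and is otherwise lost. The sources and the channel outcomes of all slots are mutually independent. The monitor learns about a source only through delivered samples, and it uses the latest one as its estimate.

\subsection{Penalty function dynamics}
Fix a user and drop the subscript $i$. Let $g(t)$ be the sampling time of the latest delivered sample. The AoI is $J(t)=t-g(t)\ge1$. The source has disagreed with that sample for the last
\begin{equation}
A(t)=t-\max\{\tau\le t: X(\tau)=X(g(t))\}
\end{equation}
slots. The MAoII is the expectation of $A(t)$ given the monitor's information at time $t$.

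\subsection{Metrics evolution}
From age $j$, the active action leads to age $1$ with probability $\rho$ and to age $j+1$ otherwise. The passive action always leads to age $j+1$. The AoI penalty at age $j$ is $a(j)=j$. To describe the MAoII, put
\begin{equation}
s=1-r,\qquad q=p-r=1-Nr ,
\end{equation}
so that $0\le q<s<1$.

\begin{lemma}\label{lem:b}
When the age is $j$, the MAoII equals
\begin{equation}\label{eq:b}
b(j)=\sum_{k=1}^{j}\big(s^k-q^k\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:b}.
\end{IEEEproof}

Both penalties increase strictly with the age, so we take the age as the state. Until the final evaluation in Theorem~\ref{thm:main}, the only property of the penalty $m\in\{a,b\}$ that we use is
\begin{equation}\label{eq:incr}
0\le m(j+1)-m(j)\le1\qquad(j\ge1).
\end{equation}

\section{Problem formulation}
At most $M$ users can be polled in a slot. Let $\Phi$ be the set of causal policies, which may be randomized and history dependent. For given initial ages, the scheduling problem is
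\begin{equation}\label{eq:original}
\begin{aligned}
\min_{\phi\in\Phi}\quad&\limsup_{T\to\infty}\frac1T\,\E^\phi\sum_{t=0}^{T-1}\sum_{i=1}^{N_u}m_i(J_i(t))\\
\text{s.t.}\quad&\sum_{i=1}^{N_u}d_i(t)\le M\quad\text{for all }t.
\end{aligned}
\end{equation}
This is a restless bandit problem. Whittle's heuristic assigns an index to the state of each user and polls the $M$ users with the largest indices. The next section defines and computes these indices.

\section{Lagrangian Relaxation and Whittle's Index}
\subsection{Relaxed problem}
Impose the constraint in \eqref{eq:original} only on average, and attach a multiplier $W$ to it. Each user then faces the problem
\begin{equation}\label{eq:single}
\min_{\phi\in\Phi}\ \limsup_{T\to\infty}\frac1T\,\E^\phi\sum_{t=0}^{T-1}\big[m(J(t))+Wd(t)\big],
\end{equation}
in which $W$ is a charge per transmission. The index is defined through \eqref{eq:single}. We allow every real $W$.

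\subsection{Structural results}
With the normalization $V(1)=0$, the Bellman equation of \eqref{eq:single} reads, for $j\ge1$,
\begin{multline}\label{eq:bellman}
\theta+V(j)=m(j)\\+\min\big\{V(j+1),\ W+(1-\rho)V(j+1)\big\}.
\end{multline}
The first entry of the minimum is the passive action. We now write down a solution. Throughout, $x^+=\max\{x,0\}$.

Let $G\ge1$ be geometric with success probability $\rho$, and set
\begin{equation}
F_j=\E[m(j+G)]\qquad(j\ge0).
\end{equation}
By \eqref{eq:incr}, $F_j$ is nondecreasing, and $m(j)\le F_j\le m(j)+1/\rho$ for $j\ge1$. Conditioning on whether $G=1$ gives $F_{j-1}=\rho m(j)+(1-\rho)F_j$, that is,
\begin{equation}\label{eq:tele}
\rho\big(F_j-m(j)\big)=F_j-F_{j-1}.
\end{equation}
Define
\begin{align}
\Psi(x)&=x-F_0+\rho\sum_{k\ge1}(x-F_k)^+,\label{eq:Psi}\\
\theta&=\max\{x\in\mathbb{R}:\Psi(x)\le W\},\label{eq:theta}\\
V(j)&=\sum_{k=1}^{j-1}\big(\max\{\theta,F_k\}-m(k)\big).\label{eq:V}
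\end{align}
The function $\Psi$ may take the value $+\infty$. It is nondecreasing, tends to $\pm\infty$ as $x\to\pm\infty$, and is left-continuous by monotone convergence. Hence the maximum in \eqref{eq:theta} exists. The summands in \eqref{eq:V} are nonnegative, so $V$ is nonnegative and nondecreasing.

\begin{lemma}\label{lem:solution}
Assume \eqref{eq:incr}. For every real $W$, the pair $(\theta,V)$ in \eqref{eq:theta}--\eqref{eq:V} solves \eqref{eq:bellman}. The passive action attains the minimum at age $j$ if and only if $F_j\le\theta$.
\end{lemma}
\begin{IEEEproof}
Let $\Delta_j=\rho V(j+1)-W$, the passive entry in \eqref{eq:bellman} minus the active one. In \eqref{eq:V}, write $\max\{\theta,F_k\}=F_k+(\theta-F_k)^+$ and telescope with \eqref{eq:tele}. This gives
\begin{align}
\Delta_j&=F_j-F_0+\rho\sum_{k=1}^{j}(\theta-F_k)^+-W\nonumber\\
&=(F_j-\theta)-\rho\sum_{k>j}(\theta-F_k)^+-\big(W-\Psi(\theta)\big).\label{eq:key}
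\end{align}
The two subtracted terms are nonnegative. If $F_j>\theta$, both vanish. Indeed, $(x-F_k)^+=0$ for all $k>j$ and $x<F_j$. This removes the first term and makes $\Psi$ continuous at $\theta$, so the maximality of $\theta$ forces $\Psi(\theta)=W$.

Thus $\Delta_j^+=(F_j-\theta)^+$ for every $j$, which proves the second claim. The right side of \eqref{eq:bellman} is $m(j)+V(j+1)-\Delta_j^+$, and by \eqref{eq:V} this equals
\[
V(j)+\max\{\theta,F_j\}-(F_j-\theta)^+=V(j)+\theta .
\]
\end{IEEEproof}

The usual verification argument turns this solution into an optimal policy.

\begin{theorem}\label{thm:threshold}
Assume \eqref{eq:incr}. For every real $W$ and every initial age, $\theta$ is the optimal value of \eqref{eq:single}. It is attained by the threshold policy that transmits exactly at the ages $j$ with $F_j>\theta$, and never transmits if there is no such age. Moreover, $V$ is the only nondecreasing solution of \eqref{eq:bellman} with this $\theta$ and with $V(1)=0$.
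\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:threshold}.
\end{IEEEproof}

\subsection{Indexability and Whittle's index expressions}
As in \cite{ka}, an action is called optimal at age $j$ if it attains the minimum in \eqref{eq:bellman}. There the value function is taken to be the limit of value iteration started from zero. The iteration preserves monotonicity, so by Theorem~\ref{thm:threshold} any such limit equals our $V$ up to a constant.

\begin{definition}
Let $D^m(W)$ be the set of ages at which the passive action is optimal under the charge $W$. The problem is indexable if $D^m(W')\subseteq D^m(W)$ whenever $W'<W$. Whittle's index of age $n$ is then
\[
W^m(n)=\min\{W:n\in D^m(W)\}.
\]
\end{definition}

\begin{proposition}\label{prop:index}
Under \eqref{eq:incr}, problem \eqref{eq:single} is indexable, and
\begin{equation}\label{eq:index}
W^m(n)=\Psi(F_n)=\rho\sum_{k=1}^{n}\big(F_n-m(k)\big).
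\end{equation}
\end{proposition}
\begin{IEEEproof}
By Lemma \ref{lem:solution} and \eqref{eq:theta},
\[
n\in D^m(W)\iff F_n\le\theta\iff\Psi(F_n)\le W .
\]
This gives indexability and the first equality. For the second, note that $\Psi(F_n)=F_n-F_0+\rho\sum_{k=1}^n(F_n-F_k)$, and expand $F_n-F_0$ by \eqref{eq:tele}.
\end{IEEEproof}

It remains to insert the two penalties into \eqref{eq:index}.

\begin{theorem}\label{thm:main}
Consider any user whose parameters satisfy \eqref{eq:param} and $0<\rho\le1$. Problem \eqref{eq:single} is indexable for both metrics, with the following indices at every age $n\ge1$.
\begin{itemize}
\item AoI:
\begin{equation}\label{eq:Wa}
W^a(n)=\frac{n(n-1)\rho}{2}+n .
\end{equation}
\item MAoII:
\begin{align}
W^b(n)={}&\frac{(1-r)^2\rho}{r^2}-\frac{(1-Nr)^2\rho}{(Nr)^2}\nonumber\\
&+(1-Nr)^{n+2}\Big(n\rho+1+\frac{\rho(1-Nr)}{Nr}\Big)\nonumber\\
&\quad\times\Big[\frac{\rho}{Nr\,(1-(1-\rho)(1-Nr))}\Big]\nonumber\\
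&-(1-r)^{n+2}\Big(n\rho+1+\frac{\rho(1-r)}{r}\Big)\nonumber\\
&\quad\times\Big[\frac{\rho}{r\,(1-(1-\rho)(1-r))}\Big].\label{eq:Wb}
\end{align}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\begin{remark}\label{rem:correction}
Theorem \ref{thm:main} agrees with \cite[Theorem 2]{ka} except in the first square bracket of \eqref{eq:Wb}. That bracket equals
\[
\frac1{Nr}-\frac{1-\rho}{1-(1-\rho)(1-Nr)},
\]
whereas the one printed in \cite[Eq.~(32)]{ka} equals
\[
\frac1{Nr}-\frac{1-\rho}{1-(1-\rho)(1-r)} .
\]
The same replacement of $1-Nr$ by $1-r$ occurs in a denominator of the average cost \cite[Eq.~(28)]{ka}, from which the index is derived there. The two indices coincide if $\rho=1$ or $p=r$. In every other case the printed one is too small.
\end{remark}

\begin{remark}
The index \eqref{eq:Wb} increases with $n$ to the finite limit given by its first line. For charges at or above this limit, the policy of Theorem~\ref{thm:threshold} never transmits. The threshold in \cite[Theorem 1]{ka} must therefore be allowed to be infinite.
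\end{remark}

\section{Numerical Results}
An exact example confirms that the correction is needed. Take $N=2$, $r=1/4$ and $p=3/4$. Table~\ref{tab:values} lists the MAoII index at age $1$.

\begin{table}[h]
\centering
\caption{The index $W^b(1)$ for $N=2$ and $r=1/4$}
\label{tab:values}
\begin{tabular}{c|ccc}
$\rho$ & $1$ & $1/2$ & $1/9$\\ \hline
Equation \eqref{eq:Wb} & $5/16$ & $17/60$ & $11/80$\\
Printed in \cite{ka} & $5/16$ & $1/4$ & $-11/432$
\end{tabular}
\end{table}

For $\rho=1/9$, the printed expression is $\frac89-\frac{11}{108}-\frac{13}{16}<0$. This would make idling at age $1$ optimal when $W=0$, which can be ruled out directly. Transmitting in every slot minimizes the age on each sample path, and gives age $1$ with frequency $\rho$. Under a policy that idles at age $1$, the upper frequency $u$ of that age satisfies $u\le\rho(1-u)$, so $u<\rho$. Such a policy pays at least $(\rho-u)(b(2)-b(1))>0$ more per slot.

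\section{Conclusion}
For the symmetric sources and lossy channels of \cite{ka}, the single-user Bellman equation has the explicit solution \eqref{eq:V}. The identity \eqref{eq:key} shows that idling at age $n$ is optimal exactly when the charge is at least $\Psi(F_n)$. Evaluating this number gives the AoI index and the corrected MAoII index.

\appendices
\section{Proof of Lemma \ref{lem:b}}\label{app:b}
We sum tail probabilities; a representation of this kind for general sources appears in \cite[Eq.~(36)]{zanni}. Shift time so that $g(t)=0$ and $t=j$. The decisions and losses since time $0$ reveal nothing further about the source. Given the monitor's information, $X(0),\dots,X(j)$ is therefore the source chain started at the known state $X(0)$.

Let $e_l=\Pr(X(l)\ne X(0))$. From any state other than $X(0)$, the chain avoids $X(0)$ at the next step with probability $s$. Since $1-p=s-q$, we have $e_0=0$ and
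\[
e_{l+1}=(s-q)(1-e_l)+se_l=(s-q)+qe_l .
\]
Hence $e_{l+1}-e_l=(s-q)q^l$, with the convention $0^0=1$.

We have $A(j)\le j$. For $0\le k<j$, the event $A(j)>k$ says that $X(j-k),\dots,X(j)$ all differ from $X(0)$, which has probability $e_{j-k}s^k$. Thus $b(j)=\sum_{k=0}^{j-1}s^ke_{j-k}$. With $b(0)=0$, it follows that
\[
b(j)-b(j-1)=(s-q)\sum_{k=0}^{j-1}s^kq^{j-1-k}=s^j-q^j ,
\]
and summing gives \eqref{eq:b}.

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}
\emph{Optimality.} The argument is standard (see, e.g., \cite{puterman}). We give it in full because $V$ may be unbounded. Let $c(t)=m(J(t))+Wd(t)$. Under any causal policy, Lemma~\ref{lem:solution} gives
\[
\theta+\E V(J(t))\le\E c(t)+\E V(J(t+1)).
\]
All terms are finite because $J(t)\le J(0)+t$. Summing over $t$,
\begin{equation}\label{eq:verify}
\frac1T\sum_{t=0}^{T-1}\E c(t)\ge\theta+\frac{V(J(0))-\E V(J(T))}{T}.
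\end{equation}
The threshold policy always attains the minimum in \eqref{eq:bellman}, so it satisfies \eqref{eq:verify} with equality. As $V\ge0$, its cost is at most $\theta$.

Now take any policy. If $\E m(J(T))\to\infty$, its cost is infinite. Otherwise $\E m(J(T))$ is bounded along a subsequence. So is $\E V(J(T))$, because \eqref{eq:key} gives $\Delta_j\le F_j-\theta$, and therefore
\[
\rho V(j)\le W+\Delta_j\le m(j)+W+1/\rho-\theta .
\]
Along that subsequence the right side of \eqref{eq:verify} tends to $\theta$. The upper limit in \eqref{eq:single} is thus at least $\theta$.

\emph{Uniqueness.} Let $U$ be a nondecreasing solution of \eqref{eq:bellman} with $U(1)=0$. It suffices to show that $U(j)$ determines $U(j+1)$. If $\rho<1$, this holds because the right side of \eqref{eq:bellman} is strictly increasing in $U(j+1)$. If $\rho=1$, the equation determines $\min\{U(j+1),W\}$. When this minimum is less than $W$, it equals $U(j+1)$. Otherwise $U(j+2)\ge U(j+1)\ge W$, and the equation at age $j+1$ gives $U(j+1)=m(j+1)+W-\theta$.

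\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Both penalties satisfy \eqref{eq:incr}, so Proposition~\ref{prop:index} applies. For $m=a$ we have $F_n=n+1/\rho$, and \eqref{eq:index} equals $n+\rho\sum_{k=1}^n(n-k)$. This is \eqref{eq:Wa}.

For $m=b$, put $y_x(k)=-x^{k+1}/(1-x)$ for $0\le x<1$. By Lemma~\ref{lem:b}, $b$ differs from $y_s-y_q$ by a constant. The last expression in \eqref{eq:index} is linear in $m$ and vanishes on constants. Hence $W^b(n)=H(s)-H(q)$, where $H(x)$ is the value of that expression at $m=y_x$. Since $\E[x^G]=\rho x/(1-(1-\rho)x)$,
\begin{align*}
H(x)&=\frac{\rho}{1-x}\Big[\frac{x^2-x^{n+2}}{1-x}-\frac{n\rho\,x^{n+2}}{1-(1-\rho)x}\Big]\\
&=\frac{\rho x^2}{(1-x)^2}-\frac{\rho\,x^{n+2}\big(n\rho+1+\frac{\rho x}{1-x}\big)}{(1-x)(1-(1-\rho)x)} .
\end{align*}
The second line uses $1+\frac{\rho x}{1-x}=\frac{1-(1-\rho)x}{1-x}$. Substituting $s=1-r$ and $q=1-Nr$ gives \eqref{eq:Wb}.

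\end{document}
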